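# Why Language Models Do Not Hallucinate More: A Converse to the Is-It-Valid Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kalai, Nachum, Vempala and Zhang showed that a calibrated base model must hallucinate when valid statements are hard to tell from errors. Pretraining might have further reasons to hallucinate, since it sees no labeled errors and must imitate text that is much harder to predict than to check. We prove that, statistically and up to logarithmic factors, it has none. Unless an explicit label-free reweighting lowers its cross-entropy, a model's error rate is at most $2+o(1)$ times the misclassification rate of any classifier that separates the corpus from the model's errors. This holds even if the classifier is shown every error it misses. Any learner can be modified to meet the bound at a cost of one bit of cross-entropy over the whole corpus. Our main technical result concerns Solomonoff's predictor, the ideal base model, with no modification at all. It can be miscalibrated, yet it satisfies the converse up to one logarithmic factor. The bounds hold for every corpus and every notion of error, and they do not depend on the number of possible responses. The constant 2 and the extra logarithm are both necessary. Labeled errors remain essential for a different purpose, which is learning when to abstain.

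## 1 Introduction

Suppose a model is pretrained on records of chess games and then given the prompt:

$$\text{Here is the position. What is the next move?}$$

The corpus contains only legal moves, so the model has never seen an illegal one. It was trained to predict which legal move a person chose, and it may never do that well. Legality, in contrast, is easy to learn for a classifier that is told when it is wrong. Should we expect the model's moves to be legal?

Kalai et al. (2025) settled the opposite case. They introduced the Is-It-Valid (IIV) classification problem and proved that a calibrated model generates errors at no less than about twice the IIV misclassification rate. Their thesis is that hallucinations are classification errors in another form. Their inequality, however, says nothing when classification is easy. The standard upper bound on errors is the divergence between the model and the true distribution, which is useless until the model has learned nearly everything, including style. So it remained possible that pretraining makes many errors that a classifier would easily avoid.

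### 1.1 Errors removed by pretraining

We compare a base model with a *monitor*, a classifier that tries to accept the corpus and reject the model's errors. The comparison favors the monitor, because it may be shown each error that it misses while the model sees only the corpus. For any model whose cross-entropy cannot be lowered by one explicit reweighting, we prove

$$\text{(generative error rate)}\ \lesssim\ 2\cdot\text{(IIV misclassification rate)}.$$

Here the negative examples are the model's own errors. The corpus is an arbitrary sequence, a prompt may have any number of valid responses, and validity need not have a short description.

The full theorem assigns different prices to the monitor's two kinds of mistake. A *false alarm* is a rejected corpus response, and a *miss* is an accepted error.

| Monitor | Error rate attainable at no cost in cross-entropy | Error rate of Solomonoff's predictor |
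|---|---|---|
| False alarms at rate $\alpha$, no misses | $\alpha$ | $\alpha\ln(1/\alpha)$ |
| Misses at rate $\beta$, no false alarms | $\beta\ln(1/\beta)$ | $\Theta(\beta\ln^2(1/\beta))$ |

*Table 1: Worst-case rates for long corpora and small $\alpha,\beta$. The first three entries are sharp to a factor $1+o(1)$. The last column is also a worst case over universal priors.*

The last column is the hardest. Solomonoff's predictor matches the cross-entropy of every computable model of the corpus, but its own probabilities are not computable. So it need not compete with a reweighting of itself, and the usual argument from low loss to calibration fails for it. We replace that argument with a maximal inequality.

### 1.2 What remains for post-training

A base model still errs where a monitor would raise false alarms, as with birthdays that it has never seen. Turning those errors into "I don't know" (IDK) is a separate task. We show that filtering by a monitor causes few abstentions, and that a single labeled error can accomplish what no amount of valid text can.

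**Contributions.** We prove a converse to the IIV reduction (Theorem 1). We show that every learner can be made to satisfy it for one bit (Theorem 2), and that the ideal base model satisfies it unmodified, up to a logarithm (Theorem 3). Theorem 4 gives matching lower bounds.

## 2 Related work

Kalai and Vempala (2024), Kalai et al. (2025), Das and Srivastava (2026) and Guo and Li (2026) explain why hallucinations must occur. The matching upper bound of Kalai et al. uses a special-purpose algorithm for independent facts with one phrasing each.

Several papers design generators that avoid errors. Hanneke et al. (2018) use validity queries, and Balcan et al. (2026) learn verifiers online from feedback. Wu et al. (2025) use only valid data, assuming i.i.d. samples, no prompts and a known VC class. Kalavasis et al. (2026) use a generator's own samples as negative examples for a PAC learner.

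The closest results on adversarial corpora are the mistake bounds of Joshi et al. (2025) and Kleinberg et al. (2026), and the Littlestone-dimension bounds of Li et al. (2026), which have the same logarithmic shape as our Corollary 2. Those generators are judged on producing correct outputs. Ours must also keep the cross-entropy of an arbitrary given learner, and Theorems 1 and 3 apply to models that were never designed to avoid errors. Some condition on the model is needed, since Joshi et al. show that maximum likelihood over a restricted class can fail.

Theorems 1 and 2 build on known ideas. Ben-David et al. (2009) simulate an online learner by guessing when it errs. Turning a failed test into a lower loss is familiar from outcome indistinguishability and calibration (Dwork et al., 2021; Foster and Hart, 2023; Błasiok et al., 2024). The fixed point in Theorem 2 is defensive forecasting (Levin, 1976; Vovk et al., 2005).

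Solomonoff (1978) bounded prediction errors when the entire source is computable. Lattimore et al. (2011) showed that the normalized predictor eventually learns a computable pattern of bits inside an arbitrary sequence, and Bauwens and Kuznetsov (2026) give quantitative bounds. In that setting a fixed program determines the correct continuation. Theorem 3 allows many valid continuations and requires only that validity be learnable from labels that the predictor never sees. The integral condition in its proof resembles one of Dawid et al. (2011). Our lower bound for Solomonoff's predictor adapts a construction of Hutter and Muchnik (2007).

## 3 Pretraining errors

Prompts and responses are strings from fixed decidable sets $\mathcal C$ and $\mathcal R$. Each prompt $c$ has an arbitrary set of errors $\mathcal E_c\subseteq\mathcal R$. A *corpus* is any sequence $x=(c_1,r_1,\dots,c_N,r_N)$ with $N\ge2$. It is *valid* if $r_i\notin\mathcal E_{c_i}$ for all $i$.

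A *learner* $\hat p$ reads the corpus once. After seeing $v_i=(c_1,r_1,\dots,c_i)$, it outputs a distribution $\hat p_i$ on $\mathcal R$. Its cross-entropy and error rate are

$$\mathcal L(\hat p):=\sum_{i=1}^N\ln\frac1{\hat p_i(r_i)},\qquad \mathrm{err}:=\frac1N\sum_{i=1}^N\hat p_i(\mathcal E_{c_i}).$$

For an i.i.d. corpus, the expectation of $\mathrm{err}$ is the expected test error of a random checkpoint. We write $h$ for binary entropy in nats and $\ln^+$ for $\max(\ln,0)$.

### 3.1 The reduction in reverse

In round $i$, a sample $y_i\sim\hat p_i$ is drawn. A *monitor* $A$ classifies both $r_i$ and $y_i$ using a set of accepted responses. That set is determined by $v_i$ and the earlier *reports* $\sigma_1,\dots,\sigma_{i-1}$.

The report $\sigma_i$ is either $y_i$ or a blank $\bot$. It is chosen by any rule that does not look at later samples, and the rule may know the truth and the whole corpus. Under *full feedback*, exactly the accepted errors are reported. The learner never sees the reports.

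We use four rates, each an expected fraction of the $N$ rounds:

- $\alpha$, the rate at which $r_i$ is rejected;
- $\beta$, the rate at which $y_i$ is an accepted error;
- $\phi$, the rate at which $y_i$ is reported;
- $\mathrm{rej}$, the rate at which $y_i$ is rejected.

Clearly $\mathrm{err}\le\mathrm{rej}+\beta$. When $\mathrm{err}>0$, the monitor's misclassification rate on an equal mixture of corpus responses and model errors is

$$\mathrm{err}_{\mathrm{iiv}}:=\tfrac12\left(\alpha+\beta/\mathrm{err}\right).$$

Fix any countable family of monitors, with description lengths satisfying $\sum_Ae^{-\ell(A)}\le1$. Appendix A defines, for each learner $\hat p$, a reweighted learner $\tilde p$ that also sees only the corpus. Assuming $\mathcal L(\hat p)<\infty$, put

$$\Delta:=\frac{\max\{0,\ \mathcal L(\hat p)-\mathcal L(\tilde p)\}}N,\qquad \xi:=\Delta+\frac{\ell(A)+2\ln(N+1)+1}N.$$

The quantity $\Delta$ plays the role of the calibration term of Kalai et al. Both are small when a particular reweighting fails to reduce the loss.

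**Corollary 1.** *For every learner, corpus and monitor, if only misses are reported, then*

$$\mathrm{err}\le2\cdot\mathrm{err}_{\mathrm{iiv}}+O\!\left(\mathrm{err}_{\mathrm{iiv}}^{5/4}+\sqrt\xi\right).$$

This follows from a finer bound. Define

$$\Psi(\alpha,\varepsilon):=\inf_{0<\rho<1}\frac{\alpha\ln(1/\rho)+\varepsilon}{1-\rho}.$$

This function is nondecreasing and homogeneous, and it satisfies

$$\alpha+\varepsilon\le\Psi(\alpha,\varepsilon)\le\alpha+\sqrt{2\alpha\varepsilon}+\varepsilon.\tag{1}$$

**Theorem 1.** *For every learner, corpus, choice of error sets, monitor and reporting rule,*

$$\mathrm{rej}\le\Psi\bigl(\alpha,h(\phi)+\xi\bigr),\qquad\text{and hence}\qquad\mathrm{err}\le\beta+\Psi\bigl(\alpha,h(\phi)+\xi\bigr).$$

The idea is that every report is a sample that the model could have drawn for itself. All that the feedback adds is the choice of rounds in which to report, and this choice carries about $Nh(\phi)$ nats however long the responses are. The reweighted learner averages over all such choices and moves probability away from whatever the simulated monitors reject.

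### 3.2 Meeting the bound costs one bit

One could lower $\mathrm{err}$ by always abstaining or by repeating one safe response, but this would ruin the model as a predictor. The next theorem shows that no such sacrifice is needed.

**Theorem 2.** *Let $\mathcal R$ be finite, and let $q$ be any learner whose distributions have full support. There is a learner $\hat p$, depending only on $q$ and the family of monitors, such that on every corpus*

$$\mathcal L(\hat p)\le\mathcal L(q)+\ln2,$$

*and Theorem 1 and Corollary 1 hold for $\hat p$ with $\Delta$ replaced by $(\ln2)/N$.*

The same $\hat p$ serves for every corpus length, every monitor in the family and every definition of error.

### 3.3 The ideal base model

Does compression alone remove learnable errors? To make the question precise, view partial corpora as the nodes of a tree, in which each edge appends a prompt or a response.

A *semimeasure* $M$ gives each node a nonnegative mass that is at least the total mass of its children, and gives the root mass at most 1. It is *lower semicomputable* if a program can approximate it from below. Such an $M$ is *universal* if there is a constant $c_M>0$ with $M\ge c_M2^{-|\nu|}\nu$ for every lower semicomputable semimeasure $\nu$, where $|\nu|$ is the length of a prefix-free program for $\nu$. Universal semimeasures exist (Li and Vitányi, 2019). Solomonoff's predictor is

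$$\hat p_i(r):=\frac{M(v_ir)}{\sum_{r'}M(v_ir')}.\tag{2}$$

**Theorem 3.** *Let $M$ be any universal semimeasure. For every corpus, choice of error sets and reporting rule, and every monitor computed by a total program $A$, the predictor (2) satisfies*

$$\mathrm{err}\le\beta+\psi\left(4+\ln^+\frac1\psi\right),\quad\text{where}\quad\psi:=\Psi\left(\alpha,\ h(\phi)+\phi+\frac{|A|+O(\log N)}N\right).$$

*The hidden constant depends only on $M$ and the fixed encodings.*

The complexities of the corpus and of the truth do not appear. In the chess example, the ideal model plays almost only legal moves even if the players are uncomputable and it never learns to predict them.

The difficulty is that a program can see only successive approximations to $M$, and these become accurate on different corpora at different stages. Appendix B shows that a suitably cautious reweighting has total mass at most 1 even when every corpus chooses its own most favorable stage.

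### 3.4 Error factors revisited

**Arbitrary facts.** Take a valid corpus and the monitor that accepts only IDK and facts already stated. It never misses, and $\alpha$ is the fraction of examples that state a new fact. Theorem 2 gives $\mathrm{err}\le\alpha+O(\sqrt{(\log N)/N})$.

For i.i.d. data, exchangeability shows that the probability that example $i$ states a new fact equals the expected singleton rate of the first $i$ examples. So we recover the singleton rate of Kalai et al., averaged over checkpoints, with constant 1. The upper bound itself needs no independence, and it allows any phrasings that the monitor can recognize as equivalent.

**Learnable rules.** Suppose an online classifier makes at most $m$ mistakes on every sequence of correctly labeled prompt-response pairs. For a class of possible truths, the best achievable $m$ is its Littlestone dimension (Littlestone, 1988).

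Use the classifier as a monitor with full feedback. In each round in which it raises a false alarm or misses an error, update it on one such example. On a valid corpus there are at most $m$ such rounds, so $\alpha\le m/N$ and $\beta=\phi\le m/N$. Since $Nh(m/N)\le m\ln(eN/m)$, we obtain the following.

**Corollary 2.** *Suppose this monitor has description length $O(m)$, and let $m\to\infty$ and $N/m\to\infty$. On every valid corpus, the learner of Theorem 2 has $N\cdot\mathrm{err}\le(1+o(1))\,m\ln(N/m)$. If the monitor is a total program, Solomonoff's predictor has $N\cdot\mathrm{err}=O(m\ln^2(N/m))$.*

**Errors in the corpus.** None of Theorems 1–3 assumes that the corpus is valid. If a fraction $\alpha$ of it violates a fixed rule in the family, then the learner of Theorem 2 violates that rule at rate at most $\alpha+o(1)$. It may repeat the corpus's errors, but it does not amplify them.

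### 3.5 The bounds are tight

Let each prompt be new, with one possible answer besides IDK. The corpus gives the answer independently with probability $\alpha_0$, and the answer is valid only when the corpus gives it. The monitor that rejects all answers has $\mathrm{err}_{\mathrm{iiv}}\approx\alpha_0/2$. By Pinsker's inequality, a learner within $o(N)$ of the optimal expected cross-entropy has expected error rate $\alpha_0(1-\alpha_0)\pm o(1)$. So the constant 2 cannot be improved. Appendix C proves the remaining lower bounds.

**Theorem 4.** *All monitors below are computable and receive full feedback.*

*(a) Fix $\kappa\ge0$ and $\gamma>0$. For every sufficiently small $\beta_0$, there are a learner $q$, a monitor, and random valid corpora of arbitrarily large length, with the following properties. Against every learner, the monitor has $\beta\le\beta_0$ and $\alpha\le\alpha_0:=\kappa h(\beta_0)$. Every learner with $\mathbb E\mathcal L(\hat p)\le\mathbb E\mathcal L(q)+o(N)$ has*

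$$\mathbb E\,\mathrm{err}\ge(1-\gamma)\,\Psi(\alpha_0,h(\beta_0))-o(1).$$

*(b) Take any class of truths with Littlestone dimension $d\ge2$ in which IDK is always valid. There is a learner $q$ such that any learner with $\mathcal L(\hat p)\le\mathcal L(q)+G$ on all corpora has $N\cdot\mathrm{err}\ge d/4-\sqrt{dG/8}$, for some truth in the class and some valid corpus of length $N=d$.*

*(c) For arbitrarily small $\alpha_0$, there are a universal $M$, an infinite valid corpus, and a monitor with $\beta=0$ and $\alpha\to\alpha_0$, such that the predictor (2) has*

$$\liminf_N\mathrm{err}\ge(1-o(1))\,\alpha_0\ln(1/\alpha_0).$$

*Likewise, for arbitrarily small $\beta_0$, one can have $\alpha=0$, $\limsup_N\beta\le\beta_0$ and $\liminf_N\mathrm{err}\ge(\frac18-o(1))\,\beta_0\ln^2(1/\beta_0)$. In this part, $o(1)$ vanishes with $\alpha_0$ or $\beta_0$.*

## 4 Post-training and abstention

Kalai et al. propose grading with a confidence target $t$. A correct answer earns 1, IDK earns 0, and an error costs $t/(1-t)$.

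### 4.1 Filtering causes few abstentions

Replace each response that a monitor rejects by IDK. The error rate falls to $\beta$. The danger is that the monitor rejects nearly everything the model says, and the bound on $\mathrm{rej}$ rules this out.

**Corollary 3.** *Take the learner of Theorem 2, for a family containing $A$ and the monitor that rejects only IDK. Suppose that $A$ has $\beta,\phi=o(1)$ and $\ell(A)=o(N)$. If a fraction $\iota$ of the corpus is IDK, then the filtered model's expected score per prompt is at least $1-\iota-\alpha-o(1)$ at every fixed target $t<1$.*

*Proof.* Applying Theorem 2 to the monitor that rejects only IDK shows that the model says IDK at rate at most $\iota+o(1)$. Applying it to $A$ gives $\mathrm{rej}\le\alpha+o(1)$. The score is at least $1-\iota-\mathrm{rej}-\beta/(1-t)-o(1)$. ∎

### 4.2 Abstention needs labels

**Observation 1.** *For each $B\ge2$ there is a random valid corpus on which every learner that sees only the corpus has expected score 0 at target $t=1-1/(2B)$, while a filtered model that receives at most one report scores at least $1-1/B-2B/N$.*

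*Proof.* Divide $N$ distinct prompts equally among $B$ topics. Each prompt has two answers besides IDK, and the corpus picks one by a fair coin. In one uniformly random topic, the other answer is an error. Elsewhere both answers are valid.

The corpus is independent of the hidden topic, so each answer that a learner gives is wrong with probability $1/(2B)$ and has expected score 0. In contrast, guess uniformly until the first error is reported, and abstain on its topic from then on. This gives $\mathrm{rej}\le1/B$ and $\beta\le1/N$. ∎

## 5 Discussion and limitations

**Which negative examples.** Kalai et al. draw negative examples uniformly from the errors, while we use the model's own errors. A converse requires some such change. Suppose each new prompt has a million answers, two of them plainly the only candidates, and a coin decides which is right. IIV with uniform negatives is then trivial, but every guess is wrong at least half the time.

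**Computation.** The results are statistical. The reweighting sums over exponentially many report sequences, Theorem 2 uses a fixed point, and Solomonoff's predictor is uncomputable. We do not show that gradient descent makes $\Delta$ small. For an actual model, Theorem 1 says that errors in excess of the bound are evidence of cross-entropy that training failed to remove.

**Which prompts.** We average errors over the prompts of the corpus, scoring each before its response is read. These prompts may drift or be chosen adversarially. We claim nothing about prompts unlike any that the corpus goes on to answer.

**Normalization.** Equation (2) conditions on a complete response being produced. Renormalizing a semimeasure after every token defines a different predictor, which Theorem 3 does not cover.

## 6 Conclusions

The IIV reduction shows that errors which cannot be recognized will be generated. We have shown that errors which can be recognized, even by a classifier that needs corrections, are removed by sufficiently good compression of valid text. The errors that remain are accounted for by the classifier's false alarms and the entropy of its misses, and post-training can replace them with abstentions.

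## A Proof of the converse reduction

We first verify (1). The lower bound follows from $\ln(1/\rho)\ge1-\rho$. For the upper bound with $\alpha,\varepsilon>0$, take $s=\sqrt{2\varepsilon/\alpha}$ and $1/\rho=1+s+s^2/2$. Then $\ln(1/\rho)\le s$, so the ratio defining $\Psi$ is at most $\alpha/\rho=\alpha+\sqrt{2\alpha\varepsilon}+\varepsilon$. The cases $\alpha=0$ and $\varepsilon=0$ follow by monotonicity.

The next lemma removes the need for feedback, and we use it again for Theorem 3. Fix a monitor and $\lambda\in(0,1]$. For $\theta\in(0,1)$, set

$$\pi_i(\bot):=1-\theta,\qquad\pi_i(y):=\lambda\theta\,\hat p_i(y)\quad(y\in\mathcal R).$$

Let $b_i>0$ be factors determined by a parameter $\rho\in(0,1)$, the corpus through round $i$, and $\sigma_{<i}$. Define

$$W_A(x):=\int_0^1\!\!\int_0^1\ \sum_{\sigma\in(\mathcal R\cup\{\bot\})^N}\ \prod_{i=1}^Nb_i\,\pi_i(\sigma_i)\ d\theta\,d\rho.\tag{3}$$

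The sum ranges over all report sequences, truthful or not. So $W_A$ does not depend on the error sets or the reporting rule.

**Lemma 1.** *Suppose $X\le1$ and that, under the actual reports,*

$$\mathbb E\sum_i\ln b_i\ \ge\ F(\rho):=N\bigl[(1-\rho)X-\alpha\ln(1/\rho)\bigr]\quad\text{for all }\rho.$$

*Then*

$$X\le\Psi\left(\alpha,\ h(\phi)+\phi\ln\frac1\lambda+\frac{\ln^+W_A(x)+2\ln(N+1)+1}N\right).$$

*Proof.* We may assume $X\ge0$. Let $Q$ be the law of the actual report sequence. Given earlier reports, the event $\sigma_i=y\ne\bot$ requires $y_i=y$. Hence $Q(\sigma)\le\prod_{i:\sigma_i\ne\bot}\hat p_i(\sigma_i)$. If $\sigma$ has $k$ nonblank entries, then

$$\int_0^1\prod_i\pi_i(\sigma_i)\,d\theta=\frac{\lambda^k\prod_{i:\sigma_i\ne\bot}\hat p_i(\sigma_i)}{(N+1)\binom Nk}\ \ge\ \frac{Q(\sigma)\,\lambda^ke^{-Nh(k/N)}}{N+1}.$$

We have $\mathbb E_Qk=N\phi$, and $h$ is concave. Jensen's inequality therefore gives

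$$W_A(x)\ \ge\ \frac{\lambda^{N\phi}e^{-Nh(\phi)}}{N+1}\int_0^1e^{F(\rho)}\,d\rho.$$

If $\rho_0\le1-1/N$, then $F\ge F(\rho_0)-1$ on $[\rho_0,\rho_0+1/N]$, so the integral is at least $e^{F(\rho_0)-1}/N$. Thus

$$F(\rho_0)\le Nh(\phi)+N\phi\ln(1/\lambda)+\ln^+W_A(x)+2\ln(N+1)+1.$$

If $\rho_0>1-1/N$, the same inequality holds because $F(\rho_0)\le1$. Rearranging and taking the infimum over $\rho_0$ proves the lemma. ∎

*Proof of Theorem 1.* Let $z_i$ be the $\hat p_i$-probability of the rejected set, given $\sigma_{<i}$. Take $\lambda=1$ and

$$b_i:=e^{(1-\rho)z_i}\,\rho^{\mathbf 1[r_i\text{ rejected}]}.$$

Since $\mathbb E\sum_iz_i=N\cdot\mathrm{rej}$, Lemma 1 applies with $X=\mathrm{rej}$.

Put $W:=\sum_Ae^{-\ell(A)}W_A$, using (3) for corpora of every length, and note that $W(\emptyset)\le1$. The average of $b_i$ over $r_i\sim\hat p_i$ is $e^{(1-\rho)z_i}(1-(1-\rho)z_i)\le1$, and $\pi_i$ sums to 1. Writing $x_{<i}$ for the first $i-1$ rounds, we get

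$$\sum_r\hat p_i(r)\,W(v_ir)\le W(x_{<i}).\tag{4}$$

Define the reweighted learner by $\tilde p_i(r)\propto\hat p_i(r)W(v_ir)$. By (4), $\tilde p_i(r_i)/\hat p_i(r_i)\ge W(x_{\le i})/W(x_{<i})$. Multiplying over $i$ gives

$$\ln W(x)\le\mathcal L(\hat p)-\mathcal L(\tilde p).$$

Hence $\ln^+W_A(x)\le N\Delta+\ell(A)$, and Lemma 1 finishes the proof. ∎

*Proof of Corollary 1.* Write $a=\mathrm{err}_{\mathrm{iiv}}$ and $\varepsilon=h(\phi)+\xi$. We may assume $\xi\le1$. By definition, $\alpha+\beta\le2a$ and $\phi\le\beta\le2a\cdot\mathrm{err}$. Also $h(\phi)\le\phi\ln(e/\phi)\le4\phi^{3/4}$. Theorem 1 and (1) give

$$\mathrm{err}\le2a+2\sqrt{a\varepsilon}+\varepsilon\le3a+8(2a\cdot\mathrm{err})^{3/4}+2\xi.$$

By Young's inequality, the middle term on the right is at most $\mathrm{err}/2+O(a^3)$. So $\mathrm{err}=O(a+\xi)$, which gives $\varepsilon=O(a^{3/2}+\xi)$. Substitute this into the first inequality of the display. ∎

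*Proof of Theorem 2.* Let $W$ be as in the proof of Theorem 1, for the learner $\hat p$ under construction, and let $U_i:=\prod_{j\le i}q_j(r_j)/\hat p_j(r_j)$. We choose $\hat p_i$ so that $U_i+W(x_{\le i})$ never increases, whatever $r_i$ is.

For a candidate distribution $p$ on $\mathcal R$, let $w_p(r)$ be the value of $W(v_ir)$ when $\hat p_i=p$. It is continuous in $p$ by dominated convergence, since $b_i\le e$. By (4),

$$Z(p):=U_{i-1}+\sum_rp(r)w_p(r)\le U_{i-1}+W(x_{<i}).$$

The map $p\mapsto(U_{i-1}q_i+p\,w_p)/Z(p)$ sends the simplex continuously to itself. By Brouwer's theorem it has a fixed point, which we take as $\hat p_i$. This has full support because $q_i$ does. Dividing the fixed-point equation by $\hat p_i(r)$ gives, for every $r$,

$$U_{i-1}\frac{q_i(r)}{\hat p_i(r)}+w_{\hat p_i}(r)=Z(\hat p_i)\le U_{i-1}+W(x_{<i}).$$

So $U_N+W(x)\le2$. The bound $U_N\le2$ is the claim about cross-entropy. The bound $W(x)\le2$ gives $\ln^+W_A(x)\le\ln2+\ell(A)$, and the rest follows as before. ∎

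## B Analysis of the ideal base model

Choose a computable sequence $M_1\le M_2\le\cdots$ of finitely supported rational semimeasures converging to $M$. To obtain one, take increasing finitely supported lower approximations, and replace each by the least semimeasure above it. Let $p_i^s$ denote (2) with $M_s$ in place of $M$, and let $z_i^s$ be the $p_i^s$-probability of the rejected set.

Fix a nondecreasing continuous function $g:[0,1]\to[0,\infty)$ with

$$\int_0^1\frac{g(z)}{z^2}\,dz\le1.\tag{5}$$

Let $W_A^s$ be (3) with $p_i^s$ in place of $\hat p_i$, with $\lambda=1/2$, and with

$$b_i:=\rho+(1-\rho)\,\mathbf 1[r_i\text{ accepted}]\,\bigl(1+g(z_i^s)\bigr).\tag{6}$$

If $M_s(x)>0$, all denominators in $W_A^s(x)$ are positive. Otherwise we set $M_s(x)W_A^s(x):=0$.

**Lemma 2 (Maximal inequality).** *Summing over all corpora of length $N$,*

$$\sum_x\ \sup_s\ M_s(x)\,W_A^s(x)\le1.$$

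It suffices to fix $\rho$, $\theta$, a finite set of corpora, and a stage $s(x)$ with $M_{s(x)}(x)>0$ for each of them, and to bound the resulting sum. We can then integrate over $\rho,\theta$ and take suprema.

A *budget* is a nondecreasing nonnegative sequence $(B_s)$, with $B_0:=0$. Call nonnegative weights $w(x)$ *affordable* for this budget if

$$\sum_{x:\,s(x)\le s}w(x)\le B_s\quad\text{for every }s.$$

Convex combinations of weights that are affordable for one budget are again affordable for it. A sum of affordable weights is affordable for the sum of their budgets. Two further operations preserve affordability.

**Lemma 3.**

*(i) Let $w$ be affordable for $(B_s)$, and let $(D_s)$ be another budget. Then the weights*

$$w(x)\left(1+g\left(\frac{D_{s(x)}}{B_{s(x)}+D_{s(x)}}\right)\right)$$

*are affordable for $(B_s+D_s)$.*

*(ii) Let $B_s=\sum_yB_s(y)$ be a sum of budgets, and let every $w_y$ be affordable for $(B_s)$. Then so are the weights*

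$$\frac12\sum_y\frac{B_{s(x)}(y)}{B_{s(x)}}\,w_y(x).$$

Terms of weight zero are omitted, so no denominator vanishes.

*Proof.* (i) Fix $s$. List the corpora with $s(x)\le s$ as $x_1,x_2,\dots$ in order of stage, and let $u_j=w(x_1)+\dots+w(x_j)$. Affordability gives $u_j\le B_{s(x_j)}$. Also $D_{s(x_j)}\le D_s$, so the argument of $g$ at $x_j$ is at most $D_s/(u_j+D_s)$. The total added weight is therefore at most

$$\sum_j(u_j-u_{j-1})\,g\left(\frac{D_s}{u_j+D_s}\right)\le\int_0^\infty g\left(\frac{D_s}{u+D_s}\right)du=D_s\int_0^1\frac{g(z)}{z^2}\,dz\le D_s.$$

(ii) Fix $s$, and write $B_{s(x)}(y)$ as the sum of its increments. Twice the total weight up to stage $s$ equals

$$\sum_{k\le s}\sum_y\bigl(B_k(y)-B_{k-1}(y)\bigr)\sum_{x:\,k\le s(x)\le s}\frac{w_y(x)}{B_{s(x)}}.$$

Only indices $k$ with $B_k>0$ contribute. Order the innermost sum by stage, as in (i). Each denominator is at least $B_k$ and at least the running total of $w_y$, which never exceeds $B_s$. So the innermost sum is at most

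$$\int_0^{B_s}\frac{du}{\max(u,B_k)}=1+\ln\frac{B_s}{B_k}.$$

The whole expression is then at most

$$\sum_{k\le s}(B_k-B_{k-1})\left(1+\ln\frac{B_s}{B_k}\right)\le\int_0^{B_s}\left(1+\ln\frac{B_s}u\right)du=2B_s.\qquad∎$$

*Proof of Lemma 2.* Let $u$ be a partial corpus of $i$ complete rounds, and let $\sigma$ be a sequence of $i$ reports. For $x$ extending $u$, define

$$w_{u,\sigma}(x):=M_{s(x)}(x)\sum_{\sigma_{i+1},\dots,\sigma_N}\ \prod_{j>i}b_j\,\pi_j(\sigma_j),$$

with every factor evaluated at stage $s(x)$. Set $w_{u,\sigma}(x):=0$ for other $x$. We prove by downward induction on $i$ that $w_{u,\sigma}$ is affordable for $(M_s(u))$. The case $i=0$ gives the lemma, and the case $i=N$ holds because $M_s$ increases with $s$.

Now let $u$ and $\sigma$ have $i-1$ rounds. Fix a prompt $c$, and put $v=uc$ and $m_s=\sum_rM_s(vr)$. The pair $(v,\sigma)$ determines the accepted set, which does not depend on the stage.

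Fix a value $y\in\mathcal R\cup\{\bot\}$ for the next report. By induction, $\sum_rw_{vr,\sigma y}$ is affordable for $(m_s)$. Likewise, the sum over accepted $r$ is affordable for the budget $\sum_{r\text{ accepted}}M_s(vr)$. Apply Lemma 3(i) with $D_s=\sum_{r\text{ rejected}}M_s(vr)$. It shows that this second sum, multiplied by $1+g(z_i^{s(x)})$, is affordable for $(m_s)$. By (6),

$$w_y:=\sum_rb_i\,w_{vr,\sigma y}$$

is a convex combination of these two weightings, so it is affordable for $(m_s)$.

Next apply Lemma 3(ii) with $B_s(y)=M_s(vy)$, and take a convex combination with $w_\bot$. This shows that

$$(1-\theta)\,w_\bot(x)+\frac\theta2\sum_{y\in\mathcal R}p_i^{s(x)}(y)\,w_y(x)$$

is affordable for $(m_s)$. This expression is the restriction of $w_{u,\sigma}$ to corpora extending $v$. Finally, $m_s\le M_s(v)$ and $\sum_cM_s(uc)\le M_s(u)$, so summing over $c$ completes the induction. ∎

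*Proof of Theorem 3.* Let $j$ be an integer with $1\le j\le\lceil\ln N\rceil$. Put $\tau=e^{-j}$ and $g(z)=\max(z-\tau,0)/j$. Condition (5) holds because $\int_\tau^1dz/z=j$.

The function $\nu(x):=\sup_sM_s(x)W_A^s(x)$ is lower semicomputable from $A$, $N$ and $j$. Indeed, $A$ is total, and each $W_A^s(x)$ is the integral of a polynomial in $\rho,\theta$ with computable coefficients. Extend $\nu$ to shorter nodes by summation and to longer nodes by zero. By Lemma 2 it is a semimeasure, so universality gives

$$\nu(x)\le2^{|A|+O(\log N)}M(x).$$

As $s\to\infty$, monotone convergence gives $p_i^s\to\hat p_i$ and $z_i^s\to z_i$. Let $W_A$ be (3) with these limits, with $\lambda=1/2$ and with the factors (6). Fatou's lemma gives $\nu(x)\ge M(x)W_A(x)$. Since $M(x)>0$,

$$\ln^+W_A(x)\le|A|+O(\log N),$$

uniformly in $j$.

It remains to bound the factors from below. If $r_i$ is accepted, then $g\le1/j$ and $\ln(1+u)\ge u/(1+u)$ give $\ln b_i\ge(1-\rho)(z_i-\tau)/(j+1)$. If $r_i$ is rejected, then $\ln b_i=\ln\rho$. Writing $I_i=\mathbf 1[r_i\text{ rejected}]$, in both cases

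$$\ln b_i\ \ge\ (1-\rho)\,\frac{z_i-\tau-I_i}{j+1}-I_i\ln\frac1\rho.$$

So Lemma 1 applies with $X=(\mathrm{rej}-\tau-\alpha)/(j+1)$, and yields

$$\mathrm{rej}\le\alpha+\tau+(j+1)\psi.$$

We may assume $\psi<1$, and by (1) we can choose the hidden constant so that $\psi\ge1/N$. Take $j=\lceil\ln(1/\psi)\rceil$. Then $\tau\le\psi$ and $\alpha\le\psi$, so $\mathrm{rej}\le\psi(4+\ln(1/\psi))$. Adding $\beta$ proves the theorem. ∎

## C Lower-bound analysis

We use one fact in parts (a) and (b). If each $r_i$ is drawn from $q_i$ and $\mathbb E[\mathcal L(\hat p)-\mathcal L(q)]\le G$, then $\sum_i\mathbb E\,\mathrm{KL}(q_i\|\hat p_i)\le G$. The Pinsker and Cauchy–Schwarz inequalities then give

$$\sum_i\mathbb E\,\|\hat p_i-q_i\|_{\mathrm{TV}}\le\sqrt{NG/2}.\tag{7}$$

*Proof of Theorem 4(a).* Fix $u$ with $\kappa<u<\Psi(\kappa,1)$. Taking $\rho=\kappa/u$ in the definition of $\Psi$ shows that $u-\kappa-\kappa\ln(u/\kappa)<1$. For $\kappa=0$ this reads $u<1$, which also holds. Let $\eta>0$ be a small constant, and set

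$$\Lambda=\ln(1/\beta_0),\qquad a=\lfloor\kappa\Lambda\rfloor,\qquad L=\lceil u\Lambda/\eta\rceil,\qquad B=\lceil1/(\beta_0L)\rceil.$$

The prompts are $c_i=i$, and the responses are one answer and IDK. The corpus gives the answer independently with probability $\eta$, and $q$ predicts this probability. Group the rounds into *topics* of length $L$ and the topics into *blocks* of $B$ topics, with $N$ a multiple of $BL$.

In each block, call the first topic with at most $a$ answers *special*, if there is one. The answer is an error exactly at those prompts of special topics where the corpus says IDK. So the corpus is valid.

The monitor accepts everything until it receives a report, and then rejects the answer for the rest of that topic. It has at most one miss and $a$ false alarms per block. Hence $\beta\le\beta_0$ and $\alpha\le\kappa\beta_0\Lambda\le\alpha_0$.

A topic has exactly $a$ answers with probability at least $e^{-L\,\mathrm{kl}(a/L\,\|\,\eta)}/(L+1)$, where $\mathrm{kl}$ is binary relative entropy. As $\Lambda\to\infty$ and then $\eta\to0$,

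$$\frac L\Lambda\,\mathrm{kl}(a/L\,\|\,\eta)\ \longrightarrow\ u-\kappa-\kappa\ln(u/\kappa)<1.$$

Since $B\ge e^\Lambda/L$, for small fixed $\eta$ a block has a special topic with probability tending to 1 as $\beta_0\to0$.

On a special topic, $q$ puts total mass at least $\eta(L-a)\ge(u-\eta\kappa)\Lambda$ on errors. Also $\Lambda/(BL)\sim h(\beta_0)$. So the expected error rate of $q$ is at least $(u-\eta\kappa-o(1))h(\beta_0)$ as $\beta_0\to0$. By (7), that of $\hat p$ differs by an amount that vanishes as $N\to\infty$. Finally, take $u$ close to $\Psi(\kappa,1)$ and $\eta$ small, and use the homogeneity of $\Psi$. ∎

*Proof of Theorem 4(b).* Take a shattered tree of depth $d$. Its nodes are pairs $(c,y)$ with $y\ne\mathrm{IDK}$. At such a node, present the prompt $c$, and let the corpus say $y$ or IDK by a fair coin, as $q$ predicts. Move to the child labeled "valid" in the first case and to the child labeled "error" in the second. The truth at the resulting leaf makes the corpus valid.

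Each coin is independent of the prediction made before it. By (7),

$$\mathbb E[N\cdot\mathrm{err}]\ge\frac12\sum_i\mathbb E\,\hat p_i(y)\ge\frac d4-\sqrt{\frac{dG}8},$$

where $y$ is the response at the node of round $i$. Some leaf attains at least this average. ∎

*Proof of Theorem 4(c).* Let $\mathcal R=\{0,\dots,k-1\}$ and $c_i=i$, and omit the prompts from the notation. Start from any universal $M_0$. Define an infinite sequence $\omega$ by letting $\omega_i$ be the smallest digit with $M_0(\omega_1\cdots\omega_i)\le k^{-i}$. Such a digit exists because $M_0$ is a semimeasure.

The Levin–Schnorr theorem says that a sequence is Martin-Löf random for a computable measure if the universal semimeasure of its prefixes is at most a constant times their measure (Li and Vitányi, 2019). So $\omega$ is random for the uniform measure. In particular, its consecutive blocks of any fixed length have uniform limiting frequencies.

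Applying the same digit rule to increasing approximations of $M_0$ gives sequences that increase lexicographically and converge to $\omega$. So the base-$k$ number $0.\omega$ can be approximated from below. For a digit string $y$, let $\nu(y)$ be the length of the part of its base-$k$ interval that lies in $[0,0.\omega]$. Then $\nu$, with all its mass on the prompts $c_i=i$, is a lower semicomputable semimeasure. Hence

$$M:=(1-1/k)\,\nu+M_0/k$$

is universal.

Suppose $\omega_i=j\ge1$. Then $\nu(\omega_{<i}0)=k^{-i}$, the children of $\omega_{<i}$ have total $\nu$-mass at most $(j+1)k^{-i}$, and $M_0(\omega_{<i})/k\le k^{-i}$. Therefore

$$\hat p_i(0)\ge\frac{1-1/k}{j+2}.\tag{8}$$

The average of the right side over $j\in\{1,\dots,k-1\}$ is $(1-o(1))(\ln k)/k$ as $k\to\infty$.

For the first claim, make 0 the only error at prompt $i$ when $\omega_i\ne0$, and let there be no errors elsewhere. The monitor that always rejects 0 has $\beta=0$ and $\alpha\to\alpha_0:=1/k$. By (8), $\liminf_N\mathrm{err}\ge(1-o(1))\alpha_0\ln(1/\alpha_0)$.

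For the second claim, use topics of length $L=\lfloor(k\ln k)/2\rfloor$ and blocks of $k$ topics. In each block, the first topic containing no 0 is special, and 0 is an error exactly on special topics. The monitor from part (a), with 0 as the answer, has $\alpha=0$ and $\limsup_N\beta\le\beta_0:=1/(kL)$.

A uniformly random topic contains no 0 with probability $(1+o(1))k^{-1/2}$. So a fraction $1-o(1)$ of the blocks have a special topic, and the digits in special topics are asymptotically uniform on $\{1,\dots,k-1\}$. By (8), the average error mass per block is at least $(1-o(1))L(\ln k)/k=(\frac12-o(1))\ln^2k$. Since $\ln(1/\beta_0)=(2+o(1))\ln k$, the claim follows. ∎
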